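# Sharp minimax estimation of a conditional hazard rate when the predictor has a measurement error of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A right censored lifetime is observed together with one noisy reading of a continuous predictor. The distribution of the additive error and the support of the predictor are unknown, and there are no replicates, validation data or instruments. We find the rate and the constant of the minimax mean integrated squared error (MISE) for the conditional hazard rate over anisotropic Sobolev ellipsoids. They equal those of an oracle who knows the error distribution, and a data-driven estimator attains them. The error is assumed to be ordinary smooth with one singular point, and the design density to be bounded away from zero on an interval. The law of the censored lifetime must differ at the two ends of that interval and satisfy a weak completeness condition. For the upper bound it suffices that the nuisance functions be as smooth in the predictor as the hazard, while the lower bound is proved around models that are infinitely differentiable in the predictor. Counterexamples show that neither condition on the censored lifetime can be deleted, and that a locally uniform result requires nuisance smoothness that grows with the smoothness of the hazard.

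*Keywords:* Adaptation; blind deconvolution; errors in variables; nuisance function; sharp minimax

## 1. Introduction

Let $T$ be a lifetime and $X$ a continuous predictor, for instance the time to a stroke and blood pressure. Their relationship is described by the conditional hazard rate
$$h(t|x):=f^{T|X}(t|x)/S^{T|X}(t|x),\qquad S^{T|X}(t|x):=\mathbb P(T\ge t|X=x).$$
Under right censoring by a variable $C$, only $V:=\min(T,C)$ and $\Delta:=I(T\le C)$ are recorded. For a sample from $(X,V,\Delta)$, Efromovich (2024) found the exact asymptotic minimax MISE of an oracle who knows the design density $f^X$ and the censoring mechanism. He also showed that the oracle can be matched by estimating one *natural nuisance function*,
$$p(t,x):=f^X(x)S^{C|X}(t|x)S^{T|X}(t|x).\tag{1.1}$$
That paper ends by asking for an optimality theory when the predictor is measured with error.

We study this question when no information about the error is supplied. In place of $X\in[0,1]$ the statistician sees
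$$W:=\mu+\sigma(X+\varepsilon),\tag{1.2}$$
where $\mu$, $\sigma>0$ and the distribution of $\varepsilon$ are unknown. Thus $X$ is the relative position of the physical covariate within its unknown range.

Let us review what is known. The effect of covariate errors on hazard regression was described by Prentice (1982), and a general account is in Carroll et al. (2006). For a known error distribution, Fan (1991) and Fan and Truong (1993) obtained optimal rates for density and regression estimation. Martin-Magniette and Taupin (2009) and Kukush and Chernova (2017) treated proportional hazards models. An unknown error distribution is usually learned from an additional sample (Johannes, 2009) or from replicates (Li and Vuong, 1998; Delaigle, Hall and Meister, 2008). Otherwise it is restricted to a parametric family or by symmetry (Butucea and Matias, 2005; Delaigle and Hall, 2016). Kneip, Simar and Van Keilegom (2015) use a jump of the density at the end of its support together with a normal error of unknown variance.

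Identification without such information was established for regression by Schennach and Hu (2013). The work closest to ours is Gassiat, Le Corff and Lehéricy (2022), who showed that dependence between two components of a signal permits deconvolution under arbitrary noise. Their rates, and those of Capitao-Miniconi, Gassiat and Lehéricy (2024), are logarithmic. We know of no published sharp constant for a conditional hazard with a contaminated predictor, even for a known error distribution.

Our main result is that, for ordinary smooth errors and under the assumptions of Section 2, *ignorance of the error distribution changes neither the rate nor the constant of the minimax MISE*. The reason is the identity
$$\mathbb E\{e^{iuW}I(V\ge t)\}=e^{iu\mu}\,\mathbb E\{e^{iu\sigma\varepsilon}\}\int_0^1e^{iu\sigma x}p(t,x)dx.\tag{1.3}$$
At each frequency $u$ the error multiplies a function of $t$ by a number, so the direction of that function is observable. We prove that these directions determine $p$ in a Lipschitz stable way, because $p$ has non-proportional jumps at the two ends of the design. Since $p$ needs no smoothing in $t$, it can then be estimated polynomially faster than the hazard.

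Section 2 contains the oracle's lower bound, the estimator and the matching upper bound. Section 3 examines the assumptions. Proofs are in Section 4, examples in Section 5, and open questions in Section 6.

Throughout, $q:=\lceil\ln(n+20)\rceil$, $m:=\lceil e^{\sqrt q}\rceil$ and $\langle u\rangle:=(1+|u|^2)^{1/2}$. Note that $m$ grows faster than any power of $q$ and slower than any power of $n$. Generic positive constants are denoted by $w$, and convolution in $x$ by $\star$.

## 2. Conditional hazard estimation for a contaminated predictor

We observe $n$ independent copies $(W_l,V_l,\Delta_l)$ of $(W,V,\Delta)$. The unit of time is chosen so that $h$ is to be estimated on $R:=[0,1]^2$.

Let $H$ be the complex space $L_2[0,1]$ with norm $|\cdot|$ and inner product $(\cdot,\cdot)$, linear in the first argument. A function $F(t,x)$ is regarded as the $H$-valued function $F(x)=F(\cdot,x)$, equal to zero outside its domain. Set
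$$\|F\|^2:=\int|F(x)|^2dx,\qquad F^*(u):=\int e^{iux}F(x)dx.$$
The MISE of $\check h$ is $\mathbb E\|\check h-h\|^2$. For scalar or $H$-valued functions on $[0,1]$, put $\|F\|_\nu^2:=\sum_{l\le\nu}\int_0^1|F^{(l)}|^2dx$. The bilinear product $a\wedge b:=2^{-1/2}(a\otimes b-b\otimes a)$ satisfies $|a\wedge b|^2=|a|^2|b|^2-|(a,b)|^2$.

**Assumption 1.** *$T$ and $C$ are independent given $X$, and $\varepsilon$ is independent of $(X,T,C)$.*

**Assumption 2.** *The error has a finite absolute moment of some positive order. Its density $f^\varepsilon$ is infinitely differentiable off zero, and each derivative is integrable outside every neighborhood of zero. The characteristic function $\kappa(u):=\mathbb Ee^{iu\varepsilon}$ has no real zeros, and $\kappa(u)=cu^{-\beta}(1+o(1))$ as $u\to+\infty$ for some $\beta>0$ and complex $c\neq0$.*

Laplace and gamma errors satisfy this assumption, and normal errors do not. The error need not be symmetric or centered, and the location of its singular point is absorbed by $\mu$.

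**Assumption 3.** *The function $f^X(x)S^{C|X}(t|x)$ is bounded away from zero on $R$, and $\sup_{t\le1}\|f^XS^{C|X}(t|\cdot)\|_\gamma<\infty$ for an integer $\gamma\ge2$.*

**Assumption 4.** *(a) The functions $p(\cdot,0)$ and $p(\cdot,1)$ are linearly independent. (b) For every complex $z$, $\int_0^1e^{zx}p(\cdot,x)dx$ is a nonzero element of $H$.*

Part (a) says that the conditional survival function of $V$ on $[0,1]$ is not the same at $x=0$ and $x=1$. Part (b) is completeness with respect to exponentials only, and corresponds to one half of condition H2 of Gassiat, Le Corff and Lehéricy (2022). Section 5 shows that both parts are typical.

The function classes follow Efromovich (2024). Let $\varphi_0:=1$, $\varphi_j(x):=2^{1/2}\cos(\pi jx)$ and $\varphi_{jk}(t,x):=\varphi_j(t)\varphi_k(x)$. We identify a function $g$ on $R$ with its array of coefficients $\theta_{jk}(g):=\int_Rg\varphi_{jk}$. For integers $\alpha_0\ge1$ and $\alpha_1\ge2$ set
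$$a_{jk}:=1+(\pi j)^{2\alpha_0}+(\pi k)^{2\alpha_1},\qquad \mathcal S:=\Big\{g:\sum_{j,k\ge0}a_{jk}\theta_{jk}^2(g)\le Q\Big\}.$$
Since $\sum a_{jk}^{-1}<\infty$, the ellipsoid $\mathcal S$ is compact in $C(R)$. Fix a positive anchor $h_0$ with $\sum a_{jk}\theta^2_{jk}(h_0)<\infty$, and introduce the local class
$$\mathcal F_n:=\{h_0+g:\ g\in\mathcal S,\ \sup_R|g|\le1/q\}.$$
For $t>1$ its members coincide with one fixed hazard.

The effective smoothness and the Pinsker constant are
$$\alpha:=\Big[\frac1{\alpha_0}+\frac{2\beta+1}{\alpha_1}\Big]^{-1},\qquad P:=[(2\alpha+1)Q]^{\frac1{2\alpha+1}}\Big[\frac{\alpha P_0}{\alpha+1}\Big]^{\frac{2\alpha}{2\alpha+1}},$$
where $P_0:=\pi^{-2}\iint v^{2\beta}I(u,v\ge0,\ u^{2\alpha_0}+v^{2\alpha_1}\le1)\,du\,dv$. The coefficient of difficulty is
$$d:=d(h):=\frac1{|c|^2}\int_R\frac{f_h(t,x)}{p^2(t,x)}dxdt,\qquad f_h(t,y):=\int_0^1h(t|x)p(t,x)f^\varepsilon(y-x)dx.\tag{2.1}$$
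Formally setting $\varepsilon=0$ gives the coefficient $\int_Rh/p$ of the error-free problem.

**Theorem 1 (Oracle's sharp lower bound).** *Let Assumptions 1–3 hold. Suppose that on $[0,1)$ the law of $C$ given $X=x$ has a density $f^{C|X}(t|x)$, bounded away from zero, with respect to a finite and possibly null measure. Suppose that $f^X$, $f^{C|X}$ and $h_0$ have bounded derivatives in $x$ of every order, including order zero. Then*
$$\inf_{\check h}\sup_{h\in\mathcal F_n}(n/d)^{2\alpha/(2\alpha+1)}\,\mathbb E\|\check h-h\|^2\ge P(1+o(1)).$$
*The infimum is over oracle-estimators that may use $\mu$, $\sigma$, $f^\varepsilon$, $f^X$, the censoring law and the class $\mathcal F_n$.*

We now construct an estimator that uses only the data.

*Estimation of $p$ and $\sigma$.* Set $n_1:=\lceil n/q\rceil$, $n_2:=n-n_1$, $\delta_n:=q^2n^{-1/2}$ and
$$G_n(u):=n_1^{-1}\sum_{l\le n_1}e^{iuW_l}I(V_l\ge\cdot)\in H.$$
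Consider triplets $(\nu,\ell,\Psi)$ with $\nu\in\{2,\dots,q\}$, $\ell\in[1/q,q]$ and a real function $\Psi$ on $R$. A triplet is *feasible* if $\Psi\ge1/q$, $\|\Psi(t,\cdot)\|_\nu\le q$ for almost all $t$, and
$$|\Psi^*(0)-G_n(0)|\le\delta_n,\qquad\langle u\rangle\,|G_n(u/\ell)\wedge\Psi^*(u)|\le q\delta_n\quad\text{for }|u|\le n.\tag{2.2}$$
First take a feasible triplet with $\nu=2$ and the smallest $\ell$, and call its function $\Psi_0$. Then, among feasible triplets with $\|\Psi-\Psi_0\|_1\le1/q$, take one with the largest $\nu$. Denote its components $\ell$ and $\Psi$ by $\tilde\sigma$ and $\tilde p$. Ties are resolved by the smallest $\ell$ and then by the smallest $\|\Psi\|$. These extrema exist by weak compactness, because the constraints are convex in $\Psi$.

The second constraint in (2.2) is a cross-relation. This device comes from blind channel identification (Xu et al., 1995), and it also underlies the contrast of Gassiat, Le Corff and Lehéricy (2022).

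*Estimation of Fourier coefficients.* Put $\tilde G(u):=G_n(u/\tilde\sigma)$. Let $\tilde K$ be the largest $v\le n$ such that $|\tilde G(u)|\ge3\delta_n$ for all $|u|\le v$. The inverse of the error's characteristic function is estimated by
$$\rho(u):=(\tilde p^*(u),\tilde G(u))/|\tilde G(u)|^2,\qquad|u|\le\tilde K.$$
Extend $1/\tilde p(t,\cdot)$ by its boundary values to $[-m^{-1/2},1+m^{-1/2}]$, and by zero beyond. Let $\omega(t,\cdot)$ be the convolution of this extension with the Fejér kernel $(1-\cos mx)/(\pi mx^2)$. Then $\omega^*$ vanishes outside $[-m,m]$.

Partition the indexes $(j,k)$ into $m\times m$ square blocks $B$, and set $v_B:=m+\pi\max_Bk$. A block is *active* if $\max_Bj\le n$ and $v_B\le\tilde K$. For indexes in active blocks and $l>n_1$ define the real statistics
$$\xi_{jk,l}:=\frac{\Delta_lI(V_l\le1)}{2\pi}\int\overline{(\omega\varphi_{jk})^*(V_l,u)}\,\rho(u)e^{iuW_l/\tilde\sigma}du,\qquad\hat\theta_{jk}:=n_2^{-1}\sum_{l>n_1}\xi_{jk,l}.$$
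Here $\varphi_k$ is regarded as a function on the whole line.

*Shrinkage.* Write $y_B$ for the part of an array in block $B$, and $|y_B|$ for its Euclidean norm. Set
$$\hat M_B:=n_2^{-2}\sum_{l>n_1}|\xi_{B,l}|^2,\qquad\lambda_B:=(1+q^{-1})\hat M_B^{1/2}+\frac{m^{3/4}}{n^{1/2}}\max_{|u|\le v_B}\frac1{\langle u\rangle|\tilde G(u)|}.$$
Let $\mathcal T(y)_B:=(1-\lambda_B^2/|y_B|^2)_+\,y_B$ on active blocks, and $\mathcal T(y)_B:=0$ on the others. This is blockwise shrinkage in the manner of Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2002). The map $\mathcal T$ is 2-Lipschitz. Hence, if $|1-\omega\tilde p|\le1/4$ almost everywhere on $R$, the equation
$$\bar h=\mathcal T\big(\hat\theta+(1-\omega\tilde p)\bar h\big)\tag{2.3}$$
has a unique solution in $L_2(R)$. The proposed estimator is $\hat h:=\min(q,\max(0,\bar h))$. If any step cannot be carried out, set $\hat h:=0$.

To express uniformity in all components of the model, we let the model depend on $n$. A sequence of models is called *convergent* if there is a limit model such that:

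- All the models, including the limit, satisfy Assumptions 1–3 with common $\sigma$, $\gamma$ and bounds in Assumption 3, and have positive hazards in $h_0+\mathcal S$. The shift $\mu$ is unrestricted.
- The functions $h$ and $f^XS^{C|X}$ converge uniformly on $R$ to those of the limit.
- The functions $f^\varepsilon$ and $\kappa$ equal those of the limit times $1+o(1)$, uniformly on the line.

**Theorem 2 (Upper bound).** *Let $\gamma>(2\beta+1)\alpha$, which holds in particular if $\gamma\ge\alpha_1$. Along every convergent sequence of models whose limit satisfies Assumption 4,*
$$(n/d)^{2\alpha/(2\alpha+1)}\,\mathbb E\|\hat h-h\|^2\le P(1+o(1)).\tag{2.4}$$
*In particular, fix an error and nuisance functions satisfying Assumptions 1–3. Then (2.4) holds uniformly over $\mathcal F_n$ if the anchor satisfies Assumption 4. It also holds uniformly over any subset of $h_0+\mathcal S$, closed in $C(R)$, whose members are positive and satisfy Assumption 4.*

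When the assumptions of both theorems hold, the lower bound is therefore sharp. It is attained without knowledge of the error distribution, its order $\beta$, the support of the covariate, the nuisance functions or any smoothness parameter.

## 3. Role of the assumptions

The next result shows that neither part of Assumption 4 can be deleted from Theorem 2. It also shows that some relation between $\gamma$ and $\alpha$ is unavoidable.

**Theorem 3 (Limits of matching the oracle).** *Let $C\equiv1$ and $\beta=2$. In (i) and (ii) let $\alpha_0=1$ and $\alpha_1=\gamma=2$.*

*(i) There are two models satisfying Assumptions 1–3 and 4(a), with different hazards from one class $h_0+\mathcal S$, under which $(W,V,\Delta)$ has the same law.*

*(ii) There is a model satisfying Assumption 4(b) with the following property. For any $\epsilon_n\to0$, two sequences of models converge to it, generate the same law of $(W,V,\Delta)$, and have hazards at $L_2(R)$-distance at least $\epsilon_n$ for all large $n$.*

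*(iii) For any $\gamma$, $\alpha_0$ and $\alpha_1$, there are two sequences converging to a model that satisfies Assumption 4 such that, for every estimator, the larger of its two MISEs is at least $w^{-1}n^{-(2\gamma+1)/(2\gamma+4)}$.*

With an exactly observed predictor, one derivative of $p$ suffices however smooth the hazard is (Efromovich, 2024). Part (iii) shows that this feature is lost here. For $\beta=2$, the first assertion of Theorem 2 is true if $\gamma>5\alpha$ and false if $\gamma<3\alpha-1/2$. We do not determine the exact threshold.

## 4. Proofs

The oracle knows $\mu$, and $\hat h$ does not change when a constant is added to all $W_l$. We therefore take $\mu=0$.

Every neighborhood of zero has positive probability under $f^\varepsilon$, since otherwise $\kappa$ would decay faster than any power. Hence $f_h$ is bounded away from zero for $x$ in compact subsets of $(0,1)$, and $0<d<\infty$. Formula (2.1) also shows that $d$ converges along convergent sequences. Below, $d$ is the coefficient of the anchor in Theorem 1 and of the limit model in Theorem 2.

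Following Pinsker (1980), set $N_k:=d(\pi k)^{2\beta}/n$ and define $\Lambda$ and $\mathcal R_n$ by
$$\sum_{j,k}N_k\big((\Lambda a_{jk})^{1/2}-a_{jk}\big)_+=Q,\qquad\mathcal R_n:=\sum_{j,k}N_k\big(1-(a_{jk}/\Lambda)^{1/2}\big)_+.\tag{4.1}$$
Since $\sum_{a_{jk}\le y}(\pi k)^{2\beta}\sim P_0y^{1/(2\alpha)}$ as $y\to\infty$, integration gives
$$Q\sim\frac dn\,\frac{\alpha P_0\Lambda^{1+1/(2\alpha)}}{(\alpha+1)(2\alpha+1)},\qquad\mathcal R_n\sim\frac dn\,\frac{\alpha P_0\Lambda^{1/(2\alpha)}}{\alpha+1}\sim P\,(d/n)^{2\alpha/(2\alpha+1)}.$$
With $J_0:=\Lambda^{1/(2\alpha_0)}$ and $J_1:=\Lambda^{1/(2\alpha_1)}$ we have $\mathcal R_n\asymp\Lambda^{-1}\asymp J_0J_1^{2\beta+1}/n$.

### Proof of Theorem 1

As in Efromovich (2024), we divide $R$ into cells and allocate the Sobolev energy in inverse proportion to the local information. Convolution creates an obstacle: a product of two high-frequency perturbations contains low frequencies, and these are not damped by the error. We avoid such products by perturbing the survival function, so that the density of an observation is affine in the parameters.

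**Lemma 1.** *Fix $s\ge3$. Let $b$ be a function on $[0,1]$ with values in $[1/w,w]$. Let $E$ be supported in $[1/s,1-1/s]$ and have bounded derivatives of every order. Then, as $v\to\infty$, uniformly in $b$ and $E$ subject to given bounds,*
$$\int\frac{[f^\varepsilon\star(E\cos(v\,\cdot))]^2}{f^\varepsilon\star b}dy=|c|^2v^{-2\beta}\Big[\int\frac{E^2(y)\cos^2(vy-\arg c)}{f^\varepsilon\star b(y)}dy+o(1)\Big].$$

*Proof.* The Fourier transform of $f^\varepsilon\star(Ee^{iv\cdot})-\bar cv^{-\beta}Ee^{iv\cdot}$ is $[\kappa(u)-\bar cv^{-\beta}]E^*(u+v)$. The bracket is $o(v^{-\beta})$ for $|u+v|\le v^{1/2}$. Outside this set, the $L_2$-norm of $E^*(\cdot+v)$ decays faster than any power of $v$. Hence
$$f^\varepsilon\star(E\cos(v\,\cdot))(y)=|c|v^{-\beta}E(y)\cos(vy-\arg c)+o(v^{-\beta})\quad\text{in }L_2.$$
On $\mathcal I:=[1/(2s),1-1/(2s)]$ the denominator is bounded away from zero, so the integral over $\mathcal I$ has the asserted form.

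Use a smooth cutoff to write $f^\varepsilon=f_1+f_2$, where $f_1$ is supported in $[-1/(2s),1/(2s)]$ and all derivatives of $f_2$ are integrable. Outside $\mathcal I$ only $f_2$ contributes to the numerator. Also $|f^\varepsilon\star(E\cos(v\,\cdot))|\le wf^\varepsilon\star b$. The integral outside $\mathcal I$ is thus at most $w\int|f_2\star(E\cos(v\,\cdot))|$. By repeated integration by parts, this decays faster than any power of $v$. ∎

*The prior.* Fix $s\ge3$ and $\eta\in(0,1/4)$. Constants may depend on both. Divide $R$ into squares of side $1/s$, and keep the squares $R_\iota$ contained in $[0,1]\times[1/s,1-1/s]$. Let $p_0$ and $S_0$ be the functions $p$ and $S^{T|X}$ of the anchor.

Let $d_\iota$ be the harmonic mean of $|c|^{-2}f_{h_0}/p_0^2$ over $R_\iota$, and set $d^{(s)}:=s^{-2}\sum_\iota d_\iota$. Jensen's inequality gives $d^{(s)}\le d$. Lebesgue's differentiation theorem and Fatou's lemma then give $d^{(s)}\to d$ as $s\to\infty$.

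Choose smooth functions $0\le\chi_\iota\le1$, compactly supported in the interior of $R_\iota$, with mean value at least $1-\eta$ there. Let $\mathbf k=(\iota,j,k)$ range over the triplets with $sj\ge\eta J_0$, $sk\ge\eta J_1$ and $a_{\mathbf k}:=a_{sj,sk}\le(1-\eta)\Lambda$. The functions $e_{\mathbf k}:=s\varphi_{sj,sk}I_{R_\iota}$ are orthonormal. Put
$$Z:=\sum_{\mathbf k}\vartheta_{\mathbf k}Z_{\mathbf k},\qquad Z_{\mathbf k}:=\frac{2s\chi_\iota}{\pi sj}\sin(\pi sjt)\cos(\pi skx),\qquad S^{T|X}:=S_0(1-Z).$$
The corresponding hazard is $h_0+g$, where $g=\partial_tZ/(1-Z)$.

Set $N_{\mathbf k}:=d_\iota(\pi sk)^{2\beta}/n$ and $\tau_{\mathbf k}^2:=N_{\mathbf k}((\Lambda/a_{\mathbf k})^{1/2}-1)$. Let the ratios $\vartheta_{\mathbf k}/\tau_{\mathbf k}$ be independent with a common smooth, symmetric, compactly supported density. Choose it with variance at most $1-\eta$ and Fisher information at most $1+2\eta$, for example by smoothly truncating a normal density.

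There are $O(J_0J_1)$ parameters, and $\tau_{\mathbf k}^2\le w\mathcal R_n/(J_0J_1)$. Also $\mathcal R_nJ_0J_1\le w\Lambda^{-1/4}$. On the support of the prior, for any fixed orders $l$ and $l'$, we get
$$\|\partial_t^l\partial_x^{l'}Z\|\le w\mathcal R_n^{1/2}J_0^{l-1}J_1^{l'},\qquad\sup_R|\partial_t^l\partial_x^{l'}Z|\le w\Lambda^{-1/8}J_0^{l-1}J_1^{l'}.\tag{4.2}$$
Thus $\sup|g|\le1/q$ for large $n$, $\|g\|^2\le w\mathcal R_n$ and $\|g-\partial_tZ\|^2=o(\mathcal R_n)$.

Since $g$ is compactly supported inside $R$,
$$\sum a_{jk}\theta_{jk}^2(g)=\|g\|^2+\|\partial_t^{\alpha_0}g\|^2+\|\partial_x^{\alpha_1}g\|^2\le\sum_{\mathbf k}a_{\mathbf k}\vartheta_{\mathbf k}^2+o(1).$$
Indeed, by (4.2) the terms nonlinear in $Z$ have norm $o(1)$. A term in which a derivative falls on $\chi_\iota$ loses a factor $J_0$ or $J_1$. By (4.1) and Riemann approximation, the last sum has mean at most $(1-\eta)Qd^{(s)}/d+o(1)$, and its variance tends to zero. So $h_0+g\in\mathcal F_n$ with prior probability tending to one.

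*The information.* The oracle observes $(V,X+\varepsilon,\Delta)$. On $\{V\ge1\}$ its law does not depend on the parameters. On $\{V<1\}$ its densities for $\Delta=1$ and $\Delta=0$ are
$$f^\varepsilon\star\big(p_0[h_0(1-Z)+\partial_tZ]\big)\qquad\text{and}\qquad f^\varepsilon\star\big(f^Xf^{C|X}S_0(1-Z)\big).$$
Each equals its value at $Z=0$ times $1+o(1)$, uniformly.

Their derivatives in $\vartheta_{\mathbf k}$ have the form $f^\varepsilon\star(E(t,\cdot)\cos(\pi sk\,\cdot))$. In the first case $E=2s\chi_\iota p_0\cos(\pi sjt)+O(1/j)$, and in the second $E=O(1/j)$. All $x$-derivatives of $E$ are bounded uniformly in $t$. Apply Lemma 1 for each $t$, integrate in $t$, and use the Riemann–Lebesgue lemma. The Fisher information about $\vartheta_{\mathbf k}$ in the sample is then at most
$$n|c|^2(\pi sk)^{-2\beta}\Big[s^2\int_{R_\iota}\frac{p_0^2}{f_{h_0}}+o(1)\Big]=\frac{1+o(1)}{N_{\mathbf k}},$$
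uniformly over $\mathbf k$ and the support of the prior.

*The bound.* Projecting $\check h-h_0$ onto an $L_2$-ball of radius $w\mathcal R_n^{1/2}$ that contains every $g$ does not increase the loss. It follows that the minimax risk over $\mathcal F_n$ is at least the Bayes risk for estimating $\partial_tZ$, minus $o(\mathcal R_n)$.

The functional $\int_Re_{\mathbf k}\partial_tZ$ is affine in $\vartheta_{\mathbf k}$, with slope at least $1-\eta+o(1)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for such a functional from below by the squared slope divided by the sum of the mean sample information and the prior information. Apply it conditionally on the other parameters, and sum using Bessel's inequality. The Bayes risk is at least
$$\frac{(1-\eta)^2+o(1)}{1+2\eta}\sum_{\mathbf k}\frac1{N_{\mathbf k}^{-1}+\tau_{\mathbf k}^{-2}}=\frac{(1-\eta)^2+o(1)}{1+2\eta}\sum_{\mathbf k}N_{\mathbf k}\big(1-(a_{\mathbf k}/\Lambda)^{1/2}\big).$$
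Divide by $\mathcal R_n$, let $n\to\infty$, and then let $\eta\to0$. The limit is $d^{(s)}/d$. Letting $s\to\infty$ completes the proof. ∎

### Proof of Theorem 2

We begin with three deterministic lemmas. The first states that a function with non-proportional boundary values is stably determined by the directions of its Fourier transform.

**Lemma 2.** *Let $p_\infty$ be bounded away from zero on $R$, have $\|p_\infty\|_1<\infty$, and satisfy Assumption 4. There are a $\|\cdot\|_1$-ball $\mathcal N$ around $p_\infty$ and a constant $w$ such that, for all $F\in\mathcal N$, complex $z$ and $D\in L_2([0,1];H)$,*
$$w^{-1}\le\frac{\langle z\rangle|F^*(z)|}{\max(1,|e^{iz}|)}\le w,\tag{4.3}$$
$$\|D\|^2\le w\Big[\int\langle u\rangle^2|F^*(u)\wedge D^*(u)|^2du+|D^*(0)|^2\Big].\tag{4.4}$$

*Proof.* Integration by parts gives
$$-izF^*(z)=F(0)-e^{iz}F(1)+(F')^*(z).\tag{4.5}$$
So the ratio in (4.3) is at most $w\|F\|_1$ for every $F$. Applying this to $F-p_\infty$, we see that it suffices to treat $F=p_\infty$.

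Any integrable $H$-valued $D$ on $[0,1]$ satisfies
$$|D^*(z)|=o(\max(1,|e^{iz}|)),\qquad|z|\to\infty.\tag{4.6}$$
To see this, approximate $D$ in $L_1$ by smooth functions and integrate by parts. Assumption 4(a) gives $|F(0)-e^{iz}F(1)|\ge w^{-1}\max(1,|e^{iz}|)$. Hence (4.5) and (4.6) yield (4.3) for large $|z|$. On compact sets it follows from Assumption 4(b).

Suppose that (4.4) fails. Then there are $D_l$ with $\|D_l\|=1$ for which the bracket tends to zero. We may assume that $D_l\to D$ weakly. Write
$$D_l^*=y_lF^*+E_l,\qquad y_l:=(D_l^*,F^*)/|F^*|^2.$$
Since $|E_l|=|F^*\wedge D_l^*|/|F^*|$, (4.3) shows that $E_l\to0$ in $L_2$. The scalar functions $y_l$ are locally bounded and converge pointwise. Hence $D_l^*\to D^*$ in $L_2$ on bounded intervals, $F^*\wedge D^*=0$ on the line, and $D^*(0)=0$.

By analyticity, $F^*\wedge D^*=0$ on the complex plane. As $F^*$ has no zeros, $D^*=yF^*$ for a scalar entire function $y$. Relations (4.3) and (4.6) give $y(z)=o(|z|)$, so $y$ is constant by Liouville's theorem. Since $D^*(0)=0$, we obtain $D=0$.

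Thus $D_l^*\to0$ in $L_2$ on bounded intervals. The function $(F')^*$ is bounded and vanishes at infinity, so $(F')^*\wedge D_l^*\to0$ in $L_2$ on the line. By (4.5) and Plancherel's identity,
$$\int|F(0)\wedge D_l(x)-F(1)\wedge D_l(x-1)|^2dx\to0.$$
The two terms are supported on $[0,1]$ and $[1,2]$, respectively. The integral therefore equals $\|F(0)\wedge D_l\|^2+\|F(1)\wedge D_l\|^2$. By Assumption 4(a) this is at least $w^{-1}\|D_l\|^2$, a contradiction. ∎

By (4.5), we may shrink $\mathcal N$ so that all its members also satisfy
$$\min_{x\in[0,1]}|F(x)|\ge w^{-1},\qquad\langle u\rangle|F^*(u)\wedge F(1)|\ge w^{-1}\quad\text{for real }|u|\ge w.\tag{4.7}$$

**Lemma 3.** *For every $\eta>0$ there is $A_\eta$ such that, if $D$ has $\gamma$ square integrable derivatives on an interval of length at least $A_\eta/K$ and vanishes outside it, then*
$$\int_{|u|>K}|D^*(u)|^2du\le\eta\|D\|^2+A_\eta K^{-2\gamma}\|D^{(\gamma)}\|^2.$$
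*Derivatives are taken inside the interval.*

*Proof.* By integration by parts, the integral is at most $w[K^{-1}\sup|D|^2+K^{-2}\|D'\|^2]$. For any $y$ not exceeding the length of the interval, the Sobolev inequalities on subintervals of length comparable to $y$ give
$$y\sup|D|^2+y^2\|D'\|^2\le w[\|D\|^2+y^{2\gamma}\|D^{(\gamma)}\|^2].$$
Take $y$ to be a large multiple of $1/K$. ∎

The next lemma allows for a finite band of frequencies and an unknown support.

**Lemma 4.** *Let $F\in\mathcal N$, and let $\Phi$ be supported on $[0,1-b]$, where $0\le b<1$. Suppose that $D:=(\Phi-F)I_{[0,1-b]}$ has $\gamma$ square integrable derivatives on that interval, and that*
$$|\Phi^*(0)-F^*(0)|\le\epsilon,\qquad\langle u\rangle|F^*(u)\wedge\Phi^*(u)|\le\epsilon\quad\text{for }|u|\le K.$$
*Set $\mathcal E:=K\epsilon^2+K^{-2\gamma}\|D^{(\gamma)}\|^2$. There is $A$, depending only on $\mathcal N$ and $\gamma$, such that $K(1-b)\ge A$ and $K\mathcal E\le1$ imply $\|D\|^2+Kb^2\le A\mathcal E$.*

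*Proof.* Put $Y:=FI_{(1-b,1]}$, so that $\Phi-F=D-Y$ and $|Y^*(u)|\le w\min(b,|u|^{-1})$. Apply (4.4) to $D-Y$, using (4.3) and Lemma 3 with a small $\eta$ for $|u|>K$. This gives $\|Y\|^2\le w(\mathcal E+K^{-1})$. By (4.7), $b\le w_1/K$ for a constant $w_1\ge1$.

Next apply (4.4) to $D$ alone. On $|u|\le K$ use $F^*\wedge D^*=F^*\wedge\Phi^*+F^*\wedge Y^*$, and on the complement use Lemma 3. The result is
$$\|D\|^2\le w(\mathcal E+Kb^2).\tag{4.8}$$

Now let $K':=K/(2w_1)$ and $K'\le u\le2K'$, so that $ub\le1$. We have
$$Y^*(u)=F(1)\int_{1-b}^1e^{iux}dx+O(b^{3/2}),$$
and the integral has modulus at least $b/2$. For large $A$, (4.7) yields
$$w^{-1}b\le\langle u\rangle|F^*\wedge Y^*|\le\epsilon+w|D^*(u)|.$$
Square, integrate over $[K',2K']$, and use Lemma 3:
$$Kb^2\le w\eta\|D\|^2+w(1+A_\eta)\mathcal E,$$
where $w$ does not depend on $\eta$. For small $\eta$, this and (4.8) prove the lemma. ∎

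We turn to the estimator. The last two assertions of Theorem 2 follow from the first by compactness of $\mathcal S$ and passage to subsequences. So consider a convergent sequence. Write $h,p,\kappa$ for the $n$th model and $h_\infty,p_\infty$ for the limit. All statements are for large $n$, and $\lesssim$ denotes inequality up to a factor $wq^w$.

Since $\alpha_1>(2\beta+1)\alpha$, we may assume $\gamma\le\alpha_1$. The norms $\|\int_0^th(v|\cdot)dv\|_{\alpha_1}$ are uniformly bounded, so $\sup_t\|p(t,\cdot)\|_\gamma\le w$. By interpolation, $\|p-p_\infty\|_1\to0$, and thus $p\in\mathcal N$. Also $|\kappa(u)|\asymp\langle u\rangle^{-\beta}$.

Set $K:=n^{1/(2\gamma+2\beta+1)}$. The assumptions on $\gamma$ imply that both $K^{-2\gamma}/\mathcal R_n$ and $J_1/K$ tend to zero polynomially in $n$.

*Step 1: accuracy of $\tilde p$ and $\tilde\sigma$.* By (1.3), $G(u):=\mathbb EG_n(u)=\kappa(\sigma u)p^*(\sigma u)$. Let
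$$\Omega:=\Big\{\sup_{|u|\le nq}|G_n(u)-G(u)|\le\delta_n\Big\}.$$
For each $u$, the bounded differences inequality gives
$$\mathbb P\big(|G_n(u)-G(u)|>n_1^{-1/2}(1+y)\big)\le e^{-y^2/2}.$$
By the moment assumption and Markov's inequality, $G_n-G$ is Hölder continuous with a fixed exponent and a constant $wn$, with probability $1-O(1/n)$. Since $n_1^{1/2}\delta_n\ge q^{3/2}$, a union bound over a grid of polynomial size gives $\mathbb P(\Omega^c)=O(1/n)$.

From now on we condition on the first subsample and assume $\Omega$. All bounds are uniform on $\Omega$.

The triplet $(\gamma,\sigma,p)$ is feasible. For any feasible $(\nu,\ell,\Psi)$ and $r:=\sigma/\ell$, (2.2) gives $|\Psi^*(0)-p^*(0)|\le2\delta_n$ and
$$\langle u\rangle|p^*(ru)\wedge\Psi^*(u)|\lesssim\langle u\rangle^\beta n^{-1/2},\qquad|u|\le n.$$
Suppose that $\nu\ge\gamma$. If $r\ge1$, apply Lemma 4 with $F=p$ and $\Phi(x)=r\Psi(rx)$. If $r<1$ and $\Psi\in\mathcal N$, apply it with $F=\Psi$ and $\Phi(x)=r^{-1}p(x/r)$. In both cases $\mathcal E\lesssim K^{-2\gamma}$ and $1-b\ge1/(wq)$, so the conditions of the lemma hold. The functions $p$ and $\Psi$ are Lipschitz in $x$ with constants $\lesssim1$. Undoing the rescaling therefore gives
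$$\|\Psi-p\|^2+K(r-1)^2\lesssim K^{-2\gamma}.\tag{4.9}$$

The pilot $\Psi_0$ has $r\ge1$, because its $\ell$ is minimal. The preceding argument, with 2 in place of $\gamma$, shows that $\|\Psi_0-p\|$ is polynomially small. By interpolation, so is $\|\Psi_0-p\|_1$. Hence $(\gamma,\sigma,p)$ takes part in the second selection, and every function taking part belongs to $\mathcal N$. The selected $\nu$ is at least $\gamma$. Thus (4.9) holds for $\Psi=\tilde p$ and $r=\sigma/\tilde\sigma$, and $r$ has this meaning below.

*Step 2: the filter and the weight.* By (4.3) and the definition of $\tilde K$, we have $|\tilde G(u)|\asymp\langle u\rangle^{-\beta-1}$ for $|u|\le\tilde K$, and $\tilde K\asymp\delta_n^{-1/(\beta+1)}$. In particular, $\tilde K\ge K$ and $|\rho(u)|\le w\langle u\rangle^\beta$.

Put $\Gamma(u):=\tilde G(u)/\kappa(ru)=p^*(ru)+O(\delta_n\langle u\rangle^\beta)$. Then $|\Gamma(u)|\asymp\langle u\rangle^{-1}$ and
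$$\rho(u)\kappa(ru)-1=(\tilde p^*-\Gamma,\Gamma)/|\Gamma|^2.$$
Define $e(u):=\rho(u)\kappa(ru)(hp)^*(ru)-(hp)^*(u)$ for $|u|\le\tilde K$, and $e(u):=0$ otherwise. By (4.5), the functions $p^*$ and $(hp)^*$ and their derivatives in $u$ are $O(\langle u\rangle^{-1})$. Consequently, for $|u|\le\tilde K$,
$$\frac{|\rho(u)\kappa(ru)-1|}{\langle u\rangle}+|e(u)|\le w\big[|(\tilde p-p)^*(u)|+|r-1|+\delta_n\langle u\rangle^\beta\big].$$
Now use (4.9) and $K^{-\gamma-1/2}=K^\beta n^{-1/2}$. First,
$$\sup_{|u|\le K}|\rho(u)\kappa(ru)-1|\to0.\tag{4.10}$$
Second, we can split $e$ as
$$e=e_1+e_2,\qquad\|e_1\|\lesssim K^{-\gamma},\qquad|e_2(u)|\lesssim\langle u\rangle^\beta n^{-1/2}.\tag{4.11}$$
Here $e_1$ receives the share of $e$ corresponding to $|(\tilde p-p)^*(u)|+|r-1|I(|u|\le K)$.

The function $1/\tilde p$ is bounded by $q$ and is Lipschitz in $x$ with a constant $\lesssim1$. The Fejér kernel has mass $O(m^{-1/2})$ outside $[-m^{-1/2},m^{-1/2}]$. Together with (4.9), this gives
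$$\operatorname*{ess\,sup}_R|1-\omega\tilde p|\lesssim m^{-1/2},\qquad\|\omega-I_R/p_\infty\|\to0,\qquad0\le\omega\le wq\langle x\rangle^{-2}.\tag{4.12}$$
The $\varphi_k$ are orthonormal on each interval between consecutive integers. So for every finite array $(y_{jk})$,
$$\Big\|\omega\sum y_{jk}\varphi_{jk}\Big\|^2\le wq^2\sum y_{jk}^2.\tag{4.13}$$

*Step 3: bias and noise.* On $\{\Delta=1\}$ the pair $(V,X)$ has density $hp$. Plancherel's identity gives
$$\mathbb E\hat\theta_{jk}=\theta_{jk}(\omega hp)+b_{jk}(e_1)+b_{jk}(e_2),\qquad b_{jk}(e):=\frac1{2\pi}\int\big(e(u),(\omega\varphi_{jk})^*(u)\big)du.$$
Set $\tau_B:=v_B^\beta n^{-1/2}$. The frequencies used by block $B$ lie in $[-v_B,v_B]$ and form a set of measure $O(m)$. By (4.11), (4.13) and duality,
$$\sum_B|b_B(e_1)|^2\lesssim K^{-2\gamma},\qquad|b_B(e_2)|\lesssim m^{1/2}\tau_B.\tag{4.14}$$

On $\{\Delta=1\}$ the pair $(V,W/\tilde\sigma)$ has the bounded density $r^{-1}f_h(t,y/r)$. Plancherel's identity, (4.13) and $|\omega^*(t,u)|\le3q$ give
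$$\sup_{|y|=1}\mathbb E(y\cdot\xi_B)^2\lesssim v_B^{2\beta},\qquad|\xi_B|\lesssim m^2v_B^\beta.\tag{4.15}$$
Put $M_B:=\mathbb E|\xi_B|^2/n_2$ and $\zeta_B:=\hat\theta_B-\mathbb E\hat\theta_B$. Then $\mathbb E|\zeta_B|^2\le M_B\lesssim m^2\tau_B^2$.

We use the following consequence of Bousquet (2002). Let $\zeta$ be the mean of $N$ independent, identically distributed centered vectors with norm at most $b$ and variance at most $v$ in every unit direction. For $\eta,y>0$, with probability at least $1-e^{-y}$,
$$|\zeta|\le(1+\eta)\mathbb E|\zeta|+(2vy/N)^{1/2}+(1/3+1/\eta)by/N.$$
Take $\eta=1/q$ and $y=q^2$. By (4.15), the last two terms are $\lesssim\tau_B$. Hoeffding's inequality and (4.15) also give $|\hat M_B-M_B|\le\tau_B^2$ with probability at least $1-2e^{-q^2}$.

There are at most $n^2$ active blocks, and the second term of $\lambda_B$ is of exact order $m^{3/4}\tau_B$. Set $z_B:=\zeta_B+b_B(e_2)$. On an event $\Omega'$ of conditional probability $1-O(1/n)$, all active blocks therefore satisfy
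$$|z_B|\le\lambda_B=(1+q^{-1})M_B^{1/2}+O(m^{3/4}\tau_B).\tag{4.16}$$

*Step 4: removal of the nuisance.* Let $\theta$ be the array of coefficients of $h$. On active blocks, the argument of $\mathcal T$ in (2.3) equals
$$\theta+z+\omega h(p-\tilde p)+b(e_1)+(1-\omega\tilde p)(\bar h-h).$$
The Lipschitz property of $\mathcal T$, (4.9), (4.12) and (4.14) yield
$$\|\bar h-h\|\le(1+o(1))\|\mathcal T(\theta+z)-\theta\|+o(\mathcal R_n^{1/2}).\tag{4.17}$$

Let $L_B:=|\mathcal T(\theta+z)_B-\theta_B|^2$. On $\Omega'$ we have $\mathcal T(z)=0$, and always $|\mathcal T(y)_B-y_B|\le\lambda_B$ on active blocks. Hence, on $\Omega'$,
$$L_B\le9\min(|\theta_B|^2,\lambda_B^2)\tag{4.18}$$
for active blocks. For the others, $L_B=|\theta_B|^2$.

Fix $A>1$ and put $a_B:=\min_Ba_{jk}$. Blocks with $a_B>A\Lambda$ include all inactive ones. Their total loss on $\Omega'$ is at most $w\mathcal R_n/A$, where $w$ does not depend on $A$.

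In the other blocks, $j=O(J_0)$ and $k=O(J_1)$. Those that contain an index with $j<J_0/m$ or $k<J_1/m$ cover $O(J_0J_1/m)$ indexes. By (4.16) and (4.18), their total loss is $\lesssim\mathcal R_n/m$, which is $o(\mathcal R_n)$. We call the remaining blocks *principal*.

*Step 5: principal blocks.* Let $(j,k)$ belong to a principal block. The transform $(\omega\varphi_k)^*$ is supported within distance $m$ of $\pm\pi k$. By (4.10), $\rho=c^{-1}(\pi k)^\beta(1+o(1))$ on the positive part of this support, and $\rho(-u)=\overline{\rho(u)}$. By (4.12), on $\{\Delta=1,V\le1\}$ the statistic $\xi_{jk}$ is the value at $(V,W/\tilde\sigma)$ of
$$\frac{(\pi k)^\beta}{|c|}\Big[2^{1/2}\varphi_j(t)\cos(\pi ky-\arg c)\frac{I_R(t,y)}{p_\infty(t,y)}+o(1)\Big],$$
where $o(1)$ is in $L_2([0,1]\times\mathbb R)$. The density $r^{-1}f_h(t,y/r)$ is bounded, and on $R$ it converges uniformly to the function $f_{h_\infty}$ of the limit model. The Riemann–Lebesgue lemma now gives $\mathbb E\xi_{jk}^2=d(\pi k)^{2\beta}(1+o(1))$. Uniformly over principal blocks,
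$$M_B=(1+o(1))\sum_{(j,k)\in B}N_k\asymp m^2\tau_B^2.\tag{4.19}$$

Let $\Sigma$ be the covariance matrix of $\xi_B$. By (4.15), $\mathbb E|\zeta_B|^2=(1+o(1))M_B$ and
$$\operatorname{Var}|\zeta_B|^2\le2n_2^{-2}\operatorname{tr}\Sigma^2+n_2^{-3}\mathbb E|\xi_B-\mathbb E\xi_B|^4=o(M_B^2).$$
The variance of $\zeta_B$ in the direction of $\theta_B$ is $o(M_B)$, and $|b_B(e_2)|^2=o(M_B)$. So there is a random vector $z'$, orthogonal to $\theta_B$, with $|z'|^2=M_B$ and $|z_B-z'|=o_P(M_B^{1/2})$. On $\Omega'$ we also have $\lambda_B^2=(1+o(1))M_B$.

With noise $z'$ and threshold $M_B^{1/2}$, the loss of the shrinkage rule is exactly $|\theta_B|^2M_B/(|\theta_B|^2+M_B)$. The rule is 2-Lipschitz in its argument and in its threshold, and $L_B\le wM_B$ on $\Omega'$. Therefore, uniformly over principal blocks,
$$\mathbb E\{L_BI(\Omega')\}\le\frac{|\theta_B|^2M_B}{|\theta_B|^2+M_B}+o(M_B).\tag{4.20}$$

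*Step 6: summation.* The fraction in (4.20) is the minimum over $y$ of $(1-y)^2|\theta_B|^2+y^2M_B$. Take $y=(1-(a_B/\Lambda)^{1/2})_+$.

Over the principal blocks, $\sum M_B=O(\mathcal R_n)$ and $a_{jk}/a_B\to1$ uniformly. Moreover $\sum a_B|\theta_B|^2\le Q+o(1)$, because $h-h_0\in\mathcal S$ and the tails of the series $\sum a_{jk}\theta_{jk}^2(h_0)$ vanish. By (4.19) and (4.1), the principal blocks contribute at most
$$\frac Q\Lambda+\sum_{j,k}N_k\big(1-(a_{jk}/\Lambda)^{1/2}\big)_+^2+o(\mathcal R_n)=\mathcal R_n(1+o(1)).$$

Truncation to $[0,q]$ does not increase the loss, and the complement of $\Omega\cap\Omega'$ adds $O(q^2/n)=o(\mathcal R_n)$ to the MISE. By (4.17),
$$\limsup_n\mathbb E\|\hat h-h\|^2/\mathcal R_n\le1+w/A.$$
Letting $A\to\infty$ proves (2.4). ∎

### Proof of Theorem 3

Take $\sigma=1$ and $f^\varepsilon(x)=e^{-|x|/2}/4$. Since $C\equiv1$, the law of the data is determined by $\mu$ and the functions $f^\varepsilon\star p(t,\cdot)$, $t\in[0,1]$. Primes denote derivatives in $x$.

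*A common construction for (i) and (ii).* The idea is to move a common zero of the transforms of $p(t,\cdot)$ and compensate in the error. Let $b:[0,1]\to[1/4,3/4]$ be smooth with $b'(0)=b'(1)=0$, and set
$$p(t,x):=(1-e^{-1})^{-1}e^{-x}(1-tb(x)),\qquad h=b/(1-tb).$$
Suppose that $\int_0^1e^{ivx}b(x)dx=0$ for $v=2\pi k$, where $k$ is a positive integer. For $0\le\delta<1/8$ define
$$Y_\delta(x):=v_\delta^{-1}e^{-(1-\delta/2)x}\sin(v_\delta x)I(x>0),\qquad v_\delta^2:=v^2+\delta-\delta^2/4.$$
For imaginary $z$ we have $\int e^{zx}Y_\delta\,dx=1/\Pi_\delta(z)$, where $\Pi_\delta(z):=(1-z)^2+v^2+\delta z$.

By the condition on $b$, the continuously differentiable function $U:=Y_0\star p$ vanishes for $x\notin(0,1)$. It solves $U''+2U'+(1+v^2)U=p$. Define
$$p^\circ:=p-\delta U',\qquad f^\circ:=f^\varepsilon+\delta f^\varepsilon\star Y_\delta'.$$
These operations multiply the transforms of $p$ and $f^\varepsilon$ by $\Pi_\delta/\Pi_0$ and $\Pi_0/\Pi_\delta$, respectively. Hence total masses are preserved and $f^\circ\star p^\circ=f^\varepsilon\star p$.

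The bound $|Y_\delta'(x)|\le2e^{-3x/4}$ gives $|f^\circ/f^\varepsilon-1|\le8\delta$, and $|\Pi_0/\Pi_\delta-1|\le3\delta$ on the imaginary axis. Thus $f^\circ$ is a density with a rational characteristic function, and it satisfies Assumption 2 with $\beta=2$.

Below, $b$ ranges over a family with uniformly bounded derivatives of each order. For $x\in[0,1]$,
$$U'(t,x)=Y_0(x)p(t,0)+\int_0^xY_0(x-y)p'(t,y)dy=v^{-1}e^{-x}\sin(vx)p(t,0)+O(v^{-2}).$$
Also $U''=O(1)$ and $U'''=O(v)$, and all these relations may be differentiated in $t$. For large $v$, therefore, $p^\circ$ defines a model with design density $p^\circ(0,\cdot)$ and a positive hazard $h^\circ$, where
$$h^\circ-h=-\partial_t\ln\Big(1-\frac{\delta U'}p\Big)=\frac\delta v\Big[e^{-x}\sin(vx)\frac{p(t,0)}{p(t,x)}\big(h(t|x)-h(t|0)\big)+O(v^{-1})\Big].\tag{4.21}$$
At $x=0$ and $x=1$ we have $U'=0$ and $U''=p$, so $(h^\circ-h)'=0$ there. It follows that $\sum a_{jk}\theta_{jk}^2(h^\circ-h)\le w\delta^2v^2$. Take $\delta=\delta_0/v$, with a constant $\delta_0$ so small that this sum is at most $Q/4$. The norms $\|p^\circ(0,\cdot)\|_2$ are then bounded.

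*(i)* Take
$$b(x):=\frac12+\frac18\Big[\cos\pi x-\frac{4k^2-9}{4k^2-1}\cos3\pi x\Big].$$
Direct integration gives $\int_0^1e^{ivx}b\,dx=0$. Since $b(0)\ne b(1)$ and $p^\circ=p$ at both ends, both models satisfy Assumption 4(a). For a large fixed $k$, (4.21) shows that $h^\circ\ne h$. Use $h$ as the anchor.

*(ii)* Let the limit model and the anchor correspond to $b_\infty(x):=1/2+\sum_{l\ge1}8^{-l}\cos(2\pi lx)$. The integral $\int_0^1e^{(z-1)x}dx$ vanishes only at $z=1+2\pi il$ with integer $l\neq0$. At those points $\int_0^1e^{(z-1)x}b_\infty\,dx\ne0$, so Assumption 4(b) holds.

Obtain $b$ by deleting the $k$th term of $b_\infty$, and apply the construction. For any $k=k_n\to\infty$, both resulting sequences converge to the limit model. By (4.21), $\|h^\circ-h\|\ge w^{-1}k_n^{-2}$. It remains to let $k_n$ increase slowly enough.

*(iii)* The obstruction is that of locating a jump under convolution, studied by Goldenshluger, Tsybakov and Zeevi (2006). Let $X$ be uniform and $h_0(t|x)=b(x)$. Here $b$ is smooth, positive, strictly increasing on $[1/4,3/4]$, and constant on each of the two complementary half-lines. Assumption 4 holds by Example 1 below. The first sequence is this fixed model.

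Set $\eta:=n^{-1/(2\gamma+4)}$ and $s:=\eta^{\gamma+1/2}$. Choose smooth $g_0$ and $g_1$, supported in $[\eta,2\eta]$ and $[1-2\eta,1-\eta]$, such that each of
$$D_0:=g_0-I_{[0,s]},\qquad D_1:=g_1+I_{[1,1+s]}$$
has zero integral and zero first moment. Combinations of two rescaled bumps achieve this with $|g_j^{(l)}|\le ws\eta^{-1-l}$. In particular, $\|g_j\|_\gamma\le w$ and $\sup|g_j|\to0$.

In the second model let $\mu=s$, let $X+s$ have density $I_{[s,1+s]}+g_0+g_1$, and let the hazard be $b(x+s)$. This sequence converges to the first model, and the two hazards are at distance of order $s$.

We can write $D_j=E_j''$, where $|E_j|\le ws\eta$ and $E_j$ is supported on an interval of length at most $3\eta$. The conditional law of $(V,\Delta)$ is constant on each of these intervals, and $f^\varepsilon\star E_j''=(f^\varepsilon\star E_j-E_j)/4$. Under the first model, the conditional density of $W$ given $(V,\Delta)$ is at least $w^{-1}f^\varepsilon$. The $\chi^2$-divergence for one observation is thus at most $ws^2\eta^3=w/n$. Le Cam's two-point bound gives a risk of at least $w^{-1}s^2=w^{-1}n^{-(2\gamma+1)/(2\gamma+4)}$. ∎

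## 5. Examples

**Example 1 (Proportional and additive hazards).** Let $C$ be independent of $X$, let Assumption 3 hold, and let
$$h(t|x)=\lambda_0(t)+\lambda_1(t)b(x)$$
with continuous components and $\lambda_1\not\equiv0$. Suppose that $b(0)\ne b(1)$. Suppose also that $b$ is strictly monotone on an open interval $\mathcal I$ and does not take the values $b(\mathcal I)$ elsewhere. Then Assumption 4 holds.

Part (a) is immediate. If part (b) failed at $z$, then $\int e^{zx}f^X(x)e^{-yb(x)}dx$ would vanish for $y$ in an interval. By analyticity and the Weierstrass theorem, $e^{zx}f^X(x)$ would be orthogonal to every continuous function of $b(x)$. It would then vanish on $\mathcal I$, which is impossible.

The hazard fitted to the first wastewater experiment in Efromovich (2024) has this form with $b=\varphi_1$.

**Example 2 (Genericity).** By (4.3), Assumption 4 survives perturbations that are small in $\|\cdot\|_1$. It can also be created by an arbitrarily small contamination. Take a survival function $S$ that is not proportional to $p(\cdot,0)$, and consider $p+\delta e^{ax}S(t)$, suitably normalized.

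Choose $y\in H$ orthogonal to $S$ with $(p(0),y)\ne0$. The entire function $\int e^{zx}(p(x),y)dx$ has countably many zeros $z_j$, and only these can violate part (b). Choose a real $a$ different from all $-\operatorname{Re}z_j$ and such that $(e^ap(0)-p(1))\wedge S\ne0$. Then each $z_j$ excludes at most one $\delta$, and so does part (a). Assumption 4 therefore holds for all but countably many $\delta>0$.

**Example 3 (Laplace error).** Let $f^\varepsilon(x)=(2b)^{-1}e^{-|x|/b}$ and $\alpha_0=\alpha_1=2$. Then $\beta=2$ and $\alpha=1/3$, and two derivatives of the nuisance functions suffice in Theorem 2. The bound is $P(d/n)^{2/5}$ with
$$d=\frac{b^3}2\int_R\int_0^1\frac{h(t|y)p(t,y)}{p^2(t,x)}e^{-|x-y|/b}\,dy\,dx\,dt.$$
The estimator attains it without being told either $b$ or that the error is Laplace.

## 6. Conclusion and possible future research

Under the stated assumptions, censored lifetimes contain enough information to calibrate the device that measured the predictor. One noisy reading per subject then gives the same first-order minimax MISE as full knowledge of the error distribution. The natural nuisance function plays two roles in this result: it weights the observations, and it identifies the error.

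Several questions remain open. The exact smoothness required of the nuisance functions lies in the gap described in Section 3. Normal errors, design densities that vanish at the boundary, and several contaminated predictors are not covered. Our classes are cosine ellipsoids with $\alpha_1\ge2$ and thus carry boundary conditions, which it would be useful to remove. Finally, the sequences in the estimator were chosen for the asymptotic proof, and we make no claim about its performance in small samples.

## References

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** 309–340.

Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

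Carroll, R., Ruppert, D., Stefanski, L. and Crainiceanu, C. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Boca Raton: Chapman & Hall.

Cavalier, L. and Tsybakov, A. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* **78** 231–252.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36** 665–685.

Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30**.

Efromovich, S. and Pinsker, M. (1984). A learning algorithm for nonparametric filtering. *Autom. Remote Control* **45** 1434–1440.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

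Fan, J. and Truong, Y. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37** 2301–2323.

Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics* **184** 379–393.

Kukush, A. and Chernova, O. (2017). Consistent estimation in Cox proportional hazards model with measurement errors and unbounded parameter set. arXiv:1703.10940.

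Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

Martin-Magniette, M.-L. and Taupin, M.-L. (2009). Estimation of the hazard function in a semiparametric model with covariate measurement error. *ESAIM Probab. Stat.* **13** 87–114.

Pinsker, M. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Probl. Inform. Transm.* **16** 52–68.

Prentice, R. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. *Biometrika* **69** 331–342.

Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108** 177–186.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43** 2982–2993.
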